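# A short proof of asymptotic normality for the sufficiency test in dimension reduction

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Chen et al. (2015) test a dimension reduction subspace by integrating a kernel estimate of conditional distance covariance. Their main theorem gives a normal limit for this statistic under the null hypothesis. We give a short proof of a corrected form of the theorem, using neither U-statistic projections nor martingale limit theory. Correction is unavoidable: the published constants omit a volume and a power of the density, and two examples show that boundary and smoothing biases can invalidate the published centring. We assume a bounded, compactly supported density for the reduced predictor, bounded conditional fourth moments, a continuous compactly supported kernel, the original lower bound on the bandwidth, and smoothed denominators that stay away from zero. Under these assumptions we obtain the normal limit whenever the smoothing bias is small, and we determine exactly when the volume-corrected constant centring is valid.

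*Some key words:* Asymptotic normality; Boundary bias; Conditional independence; Distance covariance; Hilbert space; Kernel smoothing.

## 1. INTRODUCTION

Consider a response $Y\in\mathbb R$, predictors $X\in\mathbb R^p$ and a fixed matrix $A\in\mathbb R^{p\times d}$ of rank $d<p$. The reduction $U=A^{\mathsf T}X$ is sufficient (Cook, 1998) if
$$
Y\perp\!\!\!\perp X\mid U. \tag{1}
$$
To test (1), Chen et al. (2015) proposed a statistic $T_n(A)$ built from the distance covariance of Székely et al. (2007), a kernel $K$ and a bandwidth $h$. Their main result, Theorem 2, states that under (1) and regularity conditions
$$
nh^{d/2}T_n(A)-h^{-d/2}D\to N(0,V_{T0}),\qquad D=\int K^2(t)\,dt, \tag{2}
$$
in distribution. Their proof approximates $T_n(A)$ by a degenerate U-statistic of order four, passes to its projection, and applies the limit theorems of Hall (1984). We know of no other proof. This description follows the outline in their §2·3; we have not seen their supplementary proofs and use none of their results.

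Related work includes the integrated squared error statistics of Bickel & Rosenblatt (1973), their analysis by the functional delta method (Aït-Sahalia et al., 2001), and the U-statistic treatment of conditional distance correlation by Wang et al. (2015). The embedding of Euclidean distance in Hilbert space goes back to Schoenberg (1938). Lyons (2013) and Sejdinovic et al. (2013) applied it to distance covariance, and conditional versions appear in Sheng & Sriperumbudur (2019) and Park & Muandet (2020). Fernández & Rivera (2022) replaced U-statistic expansions by Hilbert space arguments for tests with weighted chi-squared limits. Yan et al. (2022) stressed the smoothing bias of a related two-sample statistic.

In this paper we write $T_n(A)^{1/2}$ as the norm of a smooth function of a single Hilbert-valued kernel average. One Taylor expansion reduces the statistic to the squared norm of a sample mean, and a leave-one-out calculation gives its limit. The proof needs only elementary moment inequalities, Lebesgue's differentiation theorem and the continuity theorem for characteristic functions.

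Statement (2) cannot be proved as printed, because it is false. Multiplying both $X$ and $h$ by two leaves $T_n(A)$ unchanged but multiplies $nh^dT_n(A)$ by $2^d$, whereas (2) makes this quantity tend to $D$ in both cases. The constant $D$ must be multiplied by the volume of the support of $U$, and the variance needs a similar repair. Section 3 shows that two bias terms can matter even then. Under Conditions 1–4 below, Theorem 1 establishes the repaired statement in every case in which it is true. Those conditions require no derivatives, but they include a lower bound on the denominators that Chen et al. (2015) do not state.

## 2. THEORETICAL DEVELOPMENTS

### 2·1. *Distance covariance as a squared norm*

For $x\in\mathbb R^p$, let $\phi(x)$ be the function $t\mapsto\cos(t^{\mathsf T}x)+\sin(t^{\mathsf T}x)-1$. Regard it as an element of $L^2(c_p^{-1}\|t\|^{-p-1}dt)$, where $c_p=\int(1-\cos t_1)\|t\|^{-p-1}dt<\infty$. The square of $\phi(x)-\phi(x')$ is $2-2\cos\{t^{\mathsf T}(x-x')\}$ plus an odd function of $t$. Rotation and scaling therefore give
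$$
\|\phi(x)-\phi(x')\|^2=2\|x-x'\|,\qquad \phi(0)=0. \tag{3}
$$
Define $\psi(y)$ in the same way for $y\in\mathbb R$. Tensor products carry the Hilbert–Schmidt norm.

Let $\pi$ be a signed measure on $\mathbb R^p\times\mathbb R$ with total mass one and finite second moments, and put $\nu=\pi-\pi_x\times\pi_y$. Its squared distance covariance is $\mathrm{dcov}^2(\pi)=\iint\|x-x'\||y-y'|\,d\nu\,d\nu$. Both marginals of $\nu$ vanish, so by (3) the two distances may be replaced by $-\langle\phi(x),\phi(x')\rangle$ and $-\langle\psi(y),\psi(y')\rangle$. This gives the first of the identities
$$
\mathrm{dcov}^2(\pi)=\Big\|\int\phi\otimes\psi\,d\nu\Big\|^2,\qquad
\iint\|x-x'\|\,d\pi\,d\pi=\int\|\phi\|^2d\pi-\Big\|\int\phi\,d\pi\Big\|^2, \tag{4}
$$
and the second is immediate from (3).

### 2·2. *The test statistic*

Let $Z_k=(X_k,Y_k)$ $(k=1,\ldots,n)$ be independent copies of $(X,Y)$, and let $U$ have density $f_0$ and support $\Omega$. Write $K_h(\cdot)=h^{-d}K(\cdot/h)$ and $\hat f_0(B)=n^{-1}\sum_kK_h(U_k-B)$. Give $Z_k$ the weight $K_h(U_k-B)/\{n\hat f_0(B)\}$. For this weighted sample, $V_n(A;B)$ is the squared distance covariance, and $S_{n,2}(A;B)$ is the product of the mean distances in $X$ and in $Y$. The statistic is
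$$
T_n(A)=\int_G\frac{V_n(A;B)}{S_{n,2}(A;B)}\hat f_0(B)\,dB.
$$
Chen et al. (2015) leave the range of integration implicit. We read it as $G=\Omega$, where the conditional laws are defined, and allow any Borel set $G\subseteq\Omega$ of volume $|G|>0$.

All the averages involved are components of one vector,
$$
\hat\theta(B)=\frac1n\sum_{k=1}^nK_h(U_k-B)M_k,\qquad
M=\big(1,\ \phi,\ \psi,\ \|\phi\|^2,\ \|\psi\|^2,\ \phi\otimes\psi\big),
$$
where $\phi=\phi(X)$ and $\psi=\psi(Y)$. For $\theta=(f,a_x,a_y,b_x,b_y,c)$, define
$$
R(\theta)=c-\frac{a_x\otimes a_y}{f},\qquad s_j(\theta)=\frac{b_j}{f}-\frac{\|a_j\|^2}{f^2}\quad(j=x,y),\qquad g(\theta)=fs_x(\theta)s_y(\theta).
$$
By (4), $V_n=\|R(\hat\theta)\|^2/\hat f_0^2$ and $S_{n,2}=s_x(\hat\theta)s_y(\hat\theta)$. Hence
$$
T_n(A)=\int_G\frac{\|R\{\hat\theta(B)\}\|^2}{g\{\hat\theta(B)\}}\,dB. \tag{5}
$$

Let $\theta_h(B)=E\hat\theta(B)$. We denote the values of $f$, $a_j/f$, $s_j$, $g$ and $R$ at $\theta_h(B)$ by $f_h$, $m_{j,h}$, $\mu_{j,h}$, $g_h$ and $R_h$. With $\xi=\phi(X)-m_{x,h}(B)$ and $\eta=\psi(Y)-m_{y,h}(B)$, define two nonrandom quantities,
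$$
T_h=\int_G\frac{\|R_h\|^2}{g_h}\,dB,\qquad
D_h=h^d\int_G\frac{E\{K_h^2(U-B)\|\xi\|^2\|\eta\|^2\}}{g_h}\,dB .
$$
The first is the smoothing bias, obtained by replacing the averages in $T_n(A)$ by their expectations. The second is the finite-bandwidth counterpart of $D|G|$.

### 2·3. *Asymptotic results*

We work under the following conditions.

*Condition* 1. The set $\Omega$ is compact, and $f_0(u)$ and $E(\|X\|^4+Y^4\mid U=u)$ are bounded on $\Omega$.

*Condition* 2. The kernel is continuous on $\mathbb R^d$, vanishes outside $[-1,1]^d$ and has integral one.

*Condition* 3. As $n\to\infty$, $h\to0$ and $nh^{2d}\to\infty$.

*Condition* 4. There is a positive constant that bounds $f_h$, $\mu_{x,h}$ and $\mu_{y,h}$ from below on $G$ for all small $h$.

Conditions 1–3 are part of the assumptions of Chen et al. (2015), with their moment condition read as uniform in $u$. Kernels taking negative values are allowed. Condition 4 is the smoothed form of their requirement that densities stay away from zero. It is an additional restriction near the boundary, and we return to it after Condition 5.

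Let $P_1$ and $P_2$ be independent draws from the law of $X$ given $U=B$. Put $\mu_x(B)=E\|P_1-P_2\|$ and $v_x(B)=\mathrm{dcov}^2(P_1,P_1)$, and define $\mu_y$ and $v_y$ likewise. With $K_*(s)=\int K(t)K(t-s)\,dt$, set
$$
V_{T0}=2\int K_*^2(s)\,ds\int_G\frac{v_x(B)v_y(B)}{\mu_x^2(B)\mu_y^2(B)}\,dB .
$$

**THEOREM 1.** *Under (1) and Conditions 1–4, $D_h\to D|G|$ and the following statements hold.*

*(i) We have $nh^dT_n(A)=D|G|+nh^dT_h+o_p(1+nh^dT_h)$.*

*(ii) If $nh^dT_h\to0$, then in distribution*
$$
nh^{d/2}\{T_n(A)-T_h\}-h^{-d/2}D_h\to N(0,V_{T0}).
$$

*(iii) The convergence in distribution*
$$
nh^{d/2}T_n(A)-h^{-d/2}D|G|\to N(0,V_{T0}) \tag{6}
$$
*holds if and only if $D_h+nh^dT_h=D|G|+o(h^{d/2})$.*

The proof is in the Appendix, and its idea is as follows. Linearizing $R(\hat\theta)/g(\hat\theta)^{1/2}$ in (5) changes $nh^dT_n(A)$ by a term of order $(nh^d)^{-1/2}$. Condition 3 says precisely that this is smaller than the fluctuations, which have order $h^{d/2}$. What remains is the squared norm of a sum of independent vectors. Each vector is supported on a window of volume $O(h^d)$, so no direction carries much of the variance and the limit is normal.

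We next express $V_{T0}$ in the form used by Chen et al. (2015). Let $L(Z_1,\ldots,Z_4)$ be the symmetrization of $\|X_1-X_2\|(|Y_1-Y_2|+|Y_3-Y_4|-2|Y_1-Y_3|)$, which is their $L_1+L_2-2L_3$. Define
$$
\gamma_h=L\int_G\frac{\prod_{k=1}^4K_h(U_k-B)}{f_0^3(B)\mu_x(B)\mu_y(B)}\,dB,\qquad \gamma_{h2}=E(\gamma_h\mid Z_1,Z_2).
$$

**PROPOSITION 1.** *Under (1) and Conditions 1–4, $V_{T0}=72\lim h^dE(\gamma_{h2}^2)$.*

The published $\gamma_h$ has $f_0$ in place of $f_0^{-3}$, and so omits the factor $\hat f_0^{-4}$ carried by $V_n$. For uniform $U$, this multiplies the variance by $|\Omega|^{-8}$. When $f_0=1$ on $G=\Omega$, statements (2) and (6) coincide.

Smoothness is needed only to evaluate $T_h$ and $D_h$. Since $X$ has no density on $\mathbb R^p$ given $U$, we write $X=A_0W+A_1U$. Here $A_1=A(A^{\mathsf T}A)^{-1}$, and the columns of $A_0$ form an orthonormal basis of $\mathrm{span}(A)^\perp$.

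*Condition* 5. The set $\Omega$ is convex and $f_0$ is bounded away from zero on it. The vector $(W,Y,U)$ has a density $f_1(w,y,u)$. On $\Omega$, both $f_1(w,y,\cdot)$ and its Lipschitz constant are at most $\ell(w,y)$, where $\int(1+\|w\|+|y|)\ell\,dw\,dy<\infty$ and $\sup_w\int\ell\,dy<\infty$.

For convex $\Omega$, this covers densities that are bounded above and below on a compact product support and have bounded derivatives in $u$.

Put $J_jF(B)=\int K^j(t)F(B+ht)\,dt$, with $F$ taken as zero outside $\Omega$, and let $\theta(u)=f_0(u)E(M\mid U=u)$. Under Condition 5, $\theta$ is continuous on $\Omega$ and $\mu_x,\mu_y$ are positive. Thus $\theta_h=\theta J_11_\Omega+o(1)$ uniformly on $\Omega$, and Condition 4 holds exactly when $J_11_\Omega$ stays above a positive constant on $G$. This is so for $G=\Omega$ if $K\ge0$ and $K(0)>0$. It is also so for every kernel if $G$ is *interior*, meaning a compact subset of the interior of $\Omega$.

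**PROPOSITION 2.** *Assume (1) and Conditions 1–5.*

*(i) We have $T_h=O\{h^4\log(1/h)\}$ and*
$$
D_h=\int_G\frac{J_2(f_0\mu_x\mu_y)\,J_1f_0}{J_1(f_0\mu_x)\,J_1(f_0\mu_y)}\,dB+O\{h^2\log(1/h)\}=D|G|+O(h). \tag{7}
$$

*(ii) If $G$ is interior, $K$ is even, and $f_0,\mu_x,\mu_y$ have bounded second derivatives near $G$, then $D_h=D|G|+O\{h^2\log(1/h)\}$.*

*(iii) If $G$ is interior, the moments of $K$ of orders $1,\ldots,q-1$ vanish, and the components $f,a_x,a_y,c$ of $\theta(u)$ have bounded derivatives of order $q$ near $G$, then $T_h=O(h^{2q})$.*

Combining this with Theorem 1(ii) gives the following.

**COROLLARY 1.** *Assume (1) and Conditions 1–5. Suppose either that $nh^{4+d/2}\log n\to0$, or that the hypotheses of Proposition 2(iii) hold and $nh^{2q+d/2}\to0$. Then $nh^{d/2}T_n(A)-h^{-d/2}D_h\to N(0,V_{T0})$ in distribution. Moreover, (6) holds if $d=1$, or if $d\le3$ and the hypotheses of Proposition 2(ii) hold.*

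For a kernel of order $q$, Chen et al. (2015) require $nh^{2d}\to\infty$ and $nh^{2q+d/2}\log n\to0$. The first alternative in Corollary 1 covers this whole range for $q\le2$. The second covers it for every $d$ and $q$, under the stated interior smoothness.

## 3. COUNTEREXAMPLES

In both examples $G=\Omega$ and $f_0=1$, so the constants in (2) need no repair. The densities are polynomial and positive on a cube, and the kernels and bandwidths meet the requirements of Chen et al. (2015). Conditions 1–5 also hold.

*Example* 1. Let $(X,Y)$ be uniform on $[0,1]^4$, and let $U$ consist of the first two coordinates of $X$. Take $K(t)=k(t_1)k(t_2)$ with $k(t)=3(1-t^2)_+/4$, and $h=n^{-2/9}$. Then $D=(3/5)^2$, and (7) gives
$$
D_h=(3/5+\lambda h)^2+O\{h^2\log(1/h)\},\qquad
\lambda=2\int_0^1\frac{\int_{-s}^1k(k-3/5)}{\int_{-s}^1k}\,ds .
$$
On $(0,1)$ the function $k(k-3/5)$ has integral zero and changes sign once, from positive to negative. The numerator therefore equals $\int_0^sk(k-3/5)>0$, so $\lambda>0$. By Corollary 1, the left side of (2) converges to $N(6\lambda/5,V_{T0})$.

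*Example* 2. Let $X=(U,W)$ be uniform on $[0,1]^2$. Given $X$, let $Y$ have density $1+U(y-1/2)$ on $[0,1]$. Take the fourth-order kernel $K(z)=15(3-10z^2+7z^4)/32$ on $[-1,1]$, and $h=n^{-1/7}$. Condition 4 holds because $\int_{-s}^1K\ge1/2$ for $0\le s\le1$.

Here $E\{\psi(Y)\mid U=u\}=r_0+ur_1$ with $r_1\ne0$. Write $m_x(u)=E\{\phi(X)\mid U=u\}$ and $\bar z_s=\int_{-s}^1zK/\int_{-s}^1K$. For $0\le s\le1$,
$$
R_h(hs)=h\Big\{\int_{-s}^1K(z)(z-\bar z_s)\,m_x(hs+hz)\,dz\Big\}\otimes r_1 .
$$
Evaluate the expression in braces at $t\in\mathbb R^2$ and divide by $h$. The result tends to $\tau(s)\,t_1E\{\cos(t_2W)-\sin(t_2W)\}$, where $\tau(s)=\int_{-s}^1K(z)(z-\bar z_s)^2dz$. The function $\tau$ is continuous and $\tau(0)=-2(5/64)^2\neq0$. Since $g_h$ is bounded, Fatou's lemma gives $\liminf h^{-5}T_h>0$. Thus $nhT_h\to\infty$, and by Theorem 1(i), $nhT_n(A)\to\infty$ in probability, contrary to (2).

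## 4. DISCUSSION

Representation (5) separates the random part of the problem from two deterministic integrals. The random part needs no smoothness and is the same for all dimensions and kernel orders. Under Conditions 1–4, any failure of (6) comes from $T_h$ or $D_h$.

We have not treated regions on which Condition 4 fails, an estimated matrix $A$, or the approximation of the integral by an average over the sample points. Nor have we examined the other theorems or the permutation procedure of Chen et al. (2015).

## APPENDIX

### A·1. *A limit theorem for squared norms*

Results of the following type are known (Hall, 1984; Xu et al., 2014). We give a direct proof by the characteristic function form of the method of Stein (1972), due to Tikhomirov (1980).

**LEMMA 1.** *For each $n$, let $e_1,\ldots,e_n$ be independent, identically distributed, centred elements of a real separable Hilbert space, with covariance operator $\Sigma$. Suppose that $\delta\to0$, $n\delta\to\infty$ and*
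$$
E\|e_1\|^4=O(1),\qquad \|\Sigma\|_{\rm op}=O(\delta),\qquad 2\,\mathrm{tr}(\Sigma^2)/\delta\to\sigma^2 .
$$
*Then $\delta^{-1/2}(\|n^{-1/2}\sum_ke_k\|^2-E\|e_1\|^2)\to N(0,\sigma^2)$ in distribution.*

*Proof.* The diagonal terms contribute a centred variable of variance $O\{(n\delta)^{-1}\}$. It remains to treat $F=(n\delta^{1/2})^{-1}\sum_{k\ne l}\langle e_k,e_l\rangle$. Put
$$
S=\sum_{k<n}e_k,\qquad \rho=\frac{\langle e_n,S\rangle}{n\delta^{1/2}},\qquad \Upsilon=\frac{\langle\Sigma S,S\rangle}{n\delta}.
$$
Then $F'=F-2\rho$ depends only on $e_1,\ldots,e_{n-1}$. Given these variables, $\rho$ has mean zero and variance $\Upsilon/n$. Now $E\Upsilon\to\sigma^2/2$, and expanding the sums gives
$$
\mathrm{var}(\Upsilon)\le\frac{nE\langle\Sigma e_1,e_1\rangle^2+2n^2\mathrm{tr}(\Sigma^4)}{n^2\delta^2}=O(n^{-1}+\delta),
$$
$$
nE\rho^4\le\frac{nE\langle e_1,e_2\rangle^4+3n^2E\langle\Sigma e_1,e_1\rangle^2}{n^3\delta^2}=O\{(n\delta)^{-2}+n^{-1}\}.
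$$
Hence $\Upsilon\to\sigma^2/2$ in $L^1$, $E|\rho|\to0$ and $nE|\rho|^3\le(nE\rho^2\cdot nE\rho^4)^{1/2}\to0$.

Let $\chi(t)=E(e^{itF})$. By symmetry in the indices, and uniformly for bounded $t$,
$$
\begin{aligned}
\chi'(t)=inE(\rho e^{itF})&=inE\{\rho(1+2it\rho)e^{itF'}\}+o(1)\\
&=-2tE(\Upsilon e^{itF'})+o(1)=-\sigma^2t\chi(t)+o(1).
\end{aligned}
$$
So the derivative of $e^{\sigma^2t^2/2}\chi(t)$ tends to zero uniformly on bounded intervals. As $\chi(0)=1$, we obtain $\chi(t)\to e^{-\sigma^2t^2/2}$. ∎

### A·2. *Proof of Theorem 1*

Below, $C$ denotes a generic constant. Put $\epsilon=(nh^d)^{-1/2}$, so that $\epsilon=o(h^{d/2})$ by Condition 3. Since $\|M\|\le C(1+\|X\|+|Y|)$, Conditions 1 and 2 give, uniformly in $B$,
$$
E\{|K_h(U-B)|^j\|M\|^k\}\le Ch^{-d(j-1)}\qquad(1\le j\le4;\ 0\le k\le4). \tag{A1}
$$
In particular, $\theta_h$ and $T_h$ are bounded.

*Step* 1: *consistency.* Let $\Delta(B)=\|\hat\theta(B)-\theta_h(B)\|$. Independent, identically distributed centred vectors satisfy $E\|\sum_kv_k\|^4\le nE\|v_1\|^4+3n^2(E\|v_1\|^2)^2$. Thus (A1) gives
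$$
E\Delta^4(B)\le C\epsilon^4. \tag{A2}
$$
Fix $r\in(0,1)$ and cover $G$ by $O(h^{-d})$ balls of radius $rh$ with centres $B_j$. Let $\omega$ be the modulus of continuity of $K$, and let $I$ be the indicator of $[-2,2]^d$. On the $j$th ball,
$$
\Delta(B)\le\Delta(B_j)+\omega(r)(\Lambda_j+E\Lambda_j),\qquad \Lambda_j=\frac1n\sum_kI_h(U_k-B_j)\|M_k\| .
$$
As in (A1), $E\Lambda_j\le C$ and $E\Delta^2(B_j)+\mathrm{var}(\Lambda_j)\le C\epsilon^2$. Because $h^{-d}\epsilon^2\to0$, Chebyshev's inequality and a union bound give $\sup_G\Delta\le C\omega(r)+o_p(1)$. Letting $r\to0$ shows that $\sup_G\Delta=o_p(1)$.

*Step* 2: *linearization.* Direct differentiation gives $R'(\theta_h)M=\xi\otimes\eta$ and $R'(\theta_h)\theta_h=R_h$. Define a random square-integrable function on $G$ by
$$
\Xi(B)=K_h(U-B)\,\mathcal L_h(B)M=K_h(U-B)\,g_h^{-1/2}\,\xi\otimes\eta,\qquad \mathcal L_h=g_h^{-1/2}R'(\theta_h).
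$$
The linear maps $\mathcal L_h(B)$ are uniformly bounded, by Condition 4. In the $L^2(G)$ norm, $\|E\Xi\|^2=T_h$ and $h^dE\|\Xi\|^2=D_h$.

By Condition 4, $R$ and $g^{-1/2}$ have bounded first and second derivatives on balls of a fixed radius about the points $\theta_h(B)$. By Step 1, $\hat\theta(B)$ lies in its ball for all $B\in G$ with probability tending to one. On that event,
$$
R(\hat\theta)=R'(\theta_h)\hat\theta+O(\Delta^2),\qquad g(\hat\theta)^{-1/2}=g_h^{-1/2}+O(\Delta),
$$
and therefore
$$
g(\hat\theta)^{-1/2}R(\hat\theta)=\frac1n\sum_k\Xi_k(B)+O(\Delta^2+\Delta\|R_h\|).
$$
By (A2), the remainder has $L^2(G)$ norm $O_p(\epsilon^2+\epsilon T_h^{1/2})$. Put
$$
b=\epsilon^{-1}E\Xi,\qquad e_k=h^{d/2}(\Xi_k-E\Xi),\qquad S_n=n^{-1/2}\sum_ke_k,
$$
so that $\|b\|^2=nh^dT_h$. Then (5) and the triangle inequality give
$$
\{nh^dT_n(A)\}^{1/2}=\|b+S_n\|+O_p\{\epsilon(1+\|b\|)\}. \tag{A3}
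$$

*Step* 3: *the hypotheses of Lemma 1, with $\delta=h^d$.* We have $h^d\|\Xi\|^2\le C\|M\|^2$, so $E\|e_1\|^4=O(1)$. For any $v$, the Cauchy–Schwarz inequality and (A1) give
$$
E\langle\Xi,v\rangle^2\le C\int_GE\{|K_h(U-B)|\,\|M\|^2\}\,\|v(B)\|^2dB\le C\|v\|^2 .
$$
Hence the covariance operator $\Sigma$ of $e_1$ satisfies $\|\Sigma\|_{\rm op}\le Ch^d$.

To find $\mathrm{tr}(\Sigma^2)$, let $\Gamma(u)=f_0(u)E(M\otimes M\mid U=u)$, which is bounded in trace norm. For $B$ and $B+hs$ in $G$, put
$$
Q_h(B,s)=h^dE\{\Xi(B)\otimes\Xi(B+hs)\}=\mathcal L_h(B)\Big\{\int K(t)K(t-s)\Gamma(B+ht)\,dt\Big\}\mathcal L_h(B+hs)^* .
$$
This is bounded in trace norm and vanishes unless $s\in[-2,2]^d$. By Fubini's theorem,
$$
D_h=\int_G\mathrm{tr}\,Q_h(B,0)\,dB,\qquad h^dE\langle\Xi_1,\Xi_2\rangle^2=\int_G\int_{B+hs\in G}\|Q_h(B,s)\|^2\,ds\,dB .
$$

Lebesgue's differentiation theorem applies to integrable functions with values in a separable Banach space. So almost every $B\in G$ is a Lebesgue point of $\theta$, $\Gamma$ and $1_G$. At such a point $\theta_h(B+hs)\to\theta(B)$, and $f_0,\mu_x,\mu_y$ inherit the lower bound in Condition 4. Also $1_G(B+hs)\to1$ locally in measure in $s$, and $Q_h(B,s)\to K_*(s)Q(B)$ in trace norm. Here
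$$
Q(B)=\frac{E\{(\xi_0\otimes\eta_0)\otimes(\xi_0\otimes\eta_0)\mid U=B\}}{\mu_x(B)\mu_y(B)},
$$
where $\xi_0$ and $\eta_0$ are $\phi(X)$ and $\psi(Y)$ centred at their conditional means.

Under (1), the numerator is the tensor product of the conditional covariance operators of $\xi_0$ and $\eta_0$. By (4), these have traces $\mu_x,\mu_y$ and squared Hilbert–Schmidt norms $v_x,v_y$. Thus $\mathrm{tr}\,Q=1$ and $\|Q\|^2=v_xv_y/(\mu_x\mu_y)^2$. Bounded convergence gives
$$
D_h\to D|G|,\qquad 2h^dE\langle\Xi_1,\Xi_2\rangle^2\to V_{T0}. \tag{A4}
$$
Finally, $\Sigma$ differs from $h^dE(\Xi\otimes\Xi)$ by an operator of Hilbert–Schmidt norm $h^dT_h=O(h^d)$. Since $\|E(\Xi\otimes\Xi)\|^2=E\langle\Xi_1,\Xi_2\rangle^2$, it follows that $2\,\mathrm{tr}(\Sigma^2)/h^d\to V_{T0}$.

*Step* 4: *conclusion.* We have $E\|e_1\|^2=D_h+O(h^d)$. Lemma 1 therefore gives $\|S_n\|^2=D_h+h^{d/2}\mathcal N_n$, where $\mathcal N_n\to N(0,V_{T0})$. The bound on $\|\Sigma\|_{\rm op}$ gives $\langle b,S_n\rangle=O_p(h^{d/2}\|b\|)$. Squaring (A3) and using $\epsilon=o(h^{d/2})$, we obtain
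$$
nh^dT_n(A)=D_h+\|b\|^2+h^{d/2}\big\{\mathcal N_n+O_p(\|b\|)+o_p(1+\|b\|^2)\big\}.
$$
Parts (i) and (ii) follow.

Each of the two statements in (iii) forces $nh^dT_h\to0$: the first by part (i), and the second because $D_h\to D|G|$. Part (ii) then applies. The left sides in (ii) and (6) differ by the nonrandom quantity $h^{-d/2}(D_h+nh^dT_h-D|G|)$. They have the same limit law if and only if this quantity tends to zero. ∎

### A·3. *Proof of Proposition 1*

Let $d_{jk}=\{\phi(X_j)-\phi(X_k)\}\otimes\{\psi(Y_j)-\psi(Y_k)\}$. Expanding by (3) shows that
$$
12L=\langle d_{12},d_{34}\rangle+\langle d_{13},d_{24}\rangle+\langle d_{14},d_{23}\rangle .
$$
Average $Z_3$ and $Z_4$ with the weights $K_h(U-B)/f_h$. Then $d_{34}$ becomes $2R_h/f_h$, while for $j=1,2$ both $d_{j3}$ and $d_{j4}$ become $\xi_j\otimes\eta_j+R_h/f_h$. Hence
$$
6\gamma_{h2}=\int_G\frac{f_h^2K_h(U_1-B)K_h(U_2-B)}{f_0^3\mu_x\mu_y}\big\{\langle\xi_1\otimes\eta_1,\xi_2\otimes\eta_2\rangle+O(\|R_h\|\|M_1\|\|M_2\|)\big\}\,dB .
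$$
By Step 3 and (1), both $R_h$ and $f_h^2/(f_0^3\mu_x\mu_y)-1/g_h$ tend to zero boundedly, almost everywhere on $G$. So, for some nonrandom $\rho_h$ with $\int_G\rho_h^2\to0$,
$$
|6\gamma_{h2}-\langle\Xi_1,\Xi_2\rangle|\le\|M_1\|\|M_2\|\int_G|K_h(U_1-B)K_h(U_2-B)|\,\rho_h(B)\,dB .
$$
By the Cauchy–Schwarz inequality and (A1), the right side has second moment at most $Ch^{-d}\int_G\rho_h^2$. The result follows from (A4). ∎

### A·4. *Proof of Proposition 2*

Let $m_x(u)$ and $m_y(u)$ be the conditional means of $\phi(X)$ and $\psi(Y)$ given $U=u$. By Condition 5, $f_0$, $\mu_x$, $\mu_y$ and $m_y$ are Lipschitz on $\Omega$.

For $m_x(u)-m_x(u')$, changing the conditional density of $W$ contributes $O(\|u-u'\|)$. The rest is $E\{\phi(A_0W+A_1u)-\phi(A_0W+A_1u')\mid U=u\}$. Put $z=\|A_1(u-u')\|$, and let $\zeta$ be the distance between two independent draws of $W$ given $U=u$. By (3), the squared norm of this term is
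$$
2E\{(\zeta^2+z^2)^{1/2}-\zeta\}\le2E\min(z,z^2/\zeta)\le2\int_0^z\min(1,Cz^2/v)\,dv=O\{z^2\log(1/z)\}
$$
as $z\to0$. Here we used $\mathrm{pr}(\zeta\le t)\le Ct$, which holds because $W$ has a bounded conditional density.

The mean $m_{j,h}(B)$ is an average of $m_j$ over the window about $B$, with weights of bounded total variation. Hence, for $u\in\Omega$ in that window,
$$
\|m_x(u)-m_{x,h}(B)\|^2\le Ch^2\log(1/h),\qquad \|m_y(u)-m_{y,h}(B)\|^2\le Ch^2. \tag{A5}
$$
Under (1),
$$
R_h=\int K_h(u-B)f_0(u)\{m_x(u)-m_{x,h}\}\otimes\{m_y(u)-m_{y,h}\}\,du,
$$
so (A5) gives the bound on $T_h$.

Next, $E(\|\xi\|^2\mid U=u)=\mu_x(u)+\|m_x(u)-m_{x,h}\|^2$, and similarly for $\eta$. By (1) and (A5), up to errors $O\{h^2\log(1/h)\}$,
$$
h^dE\{K_h^2(U-B)\|\xi\|^2\|\eta\|^2\}=J_2(f_0\mu_x\mu_y),\qquad f_h\mu_{j,h}=J_1(f_0\mu_j)\quad(j=x,y).
$$
Since $f_h=J_1f_0$, this is the first equality in (7).

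The integrand in (7) is bounded, and it equals $D+O(h)$ when the window lies within $\Omega$. By convexity, the remaining points $B$ have volume $O(h)$. This proves (i). Under the hypotheses of (ii), the linear Taylor terms vanish and the integrand is $D+O(h^2)$ throughout $G$.

For (iii), Taylor's theorem gives $\theta_h-\theta=O(h^q)$ in the four components on which $R$ depends. Since $R(\theta)=0$ under (1), we obtain $R_h=O(h^q)$. ∎
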